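\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\ord}{ord}

\title{Weighted Neumann Series from a Few Stored Matrices:\\
The Optimal Product Coefficient Is One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolvent approximation calls for the truncated Neumann series
$S_k(\gamma A)=I+\gamma A+\cdots+(\gamma A)^{k-1}$ at many scalar weights
$\gamma$ for one matrix $A$. Radix kernels spend $1.58\log_2k$ matrix products
per weight, or $1.54\log_2k$ if spillover into degrees $\ge k$ is accepted.
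We determine the optimal coefficient for division-free algorithms over $\C$
that may store $s$ functions of $A$ before the weight is known. It is exactly
$1$ whenever $s\to\infty$ and $s=o(\log k/\log\log k)$, with or without
spillover.

The upper bound is an exact rational kernel based on root squaring. With $s$
stored powers of $A$ and $k$ a power of $2^{s+1}$, its coefficient is
$1+1/(s+1)$, and a variant handles every $k$. The lower bound cannot come from
degree doubling, because stored functions may have any degree. We prove that,
whatever is stored, all but finitely many weights require
$\log_2k-O(s\log\log k)$ products to get the first $k$ coefficients exactly
right. The same theorem applies to a single series with nothing stored: $q$
runs of repeated squaring, however long, must be accompanied by
$\log_2k-O(q\log\log k)$ other products. The optimal coefficient for a single
series with nothing stored remains open.
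\end{abstract}

\section{Introduction}
\label{sec:intro}

The polynomial $S_k(z)=1+z+\cdots+z^{k-1}$ turns matrix inversion into matrix
multiplication. In many uses the matrix is fixed while a scalar varies, and
one needs
\begin{equation}
  S_k(\gamma A)=\sum_{j=0}^{k-1}\gamma^jA^j\approx(I-\gamma A)^{-1}.
\end{equation}
The weight $\gamma$ may encode a resolvent shift, a discount factor or a
regularization parameter. For dense matrices the cost is the number of matrix
products. It has the form $c\log_2k$, and the question is how small the
coefficient $c$ can be.

Binary splitting gives $c=2$~\cite{lei}. Radix-5 kernels give
$1.72$~\cite{gustafsson,dc}, and a refinement gives $1.70$~\cite{dc}.
Sao~\cite{sao} reached $1.58$ with an exact radix-9 kernel. That paper also
introduced kernels with \emph{spillover}, which need only agree with $S_k$
below degree $k$, and reported $1.54$ for a numerically optimized radix-15
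kernel. It asks whether higher radices and spillover can lower $c$ further.

These methods start afresh for each weight. It is natural to compute a few
matrices once and reuse them, but then even the usual lower bound is lost.
That bound says that a product at most doubles the degree. Here $A^k$ may be
stored and $\gamma^k$ is a scalar, so neither degree is an obstacle. Indeed,
one linear solve would finish the job, since
$S_k(\gamma A)=(I-\gamma A)^{-1}(I-\gamma^kA^k)$. We determine, to leading
order, how many products are needed to replace that solve.

\begin{theorem}[Optimal coefficient]
\label{thm:main}
Let $k\to\infty$, $s\to\infty$ and $s=o(\log k/\log\log k)$. Suppose $s$
functions of $A$ may be stored in advance, after which only products and
complex linear combinations are used. The least number of products that
suffices to evaluate $S_k(\gamma A)$ for every $\gamma$ is
\[
  (1+o(1))\log_2k .
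\]
Stored powers of $A$ attain this count. Arbitrary stored functions and
arbitrary spillover do not lower it.
\end{theorem}

There are three contributions. First, we construct a kernel that advances
several blocks of the series at once and so shares the concatenation product
among them (Theorem~\ref{thm:kernel}). One stored power already gives the
coefficient $1.5$, exactly and with rational constants. Second, we prove the
matching lower bound (Theorem~\ref{thm:lower}), which is the main work.
Third, we show that the lower bound survives when a few arbitrary powers of
intermediate results are free. It follows that a single series cannot be
evaluated by a few long runs of squarings and $o(\log k)$ further products
(Corollary~\ref{cor:runs}).

Section~\ref{sec:background} fixes the model. Section~\ref{sec:kernel} gives
the kernel, and Section~\ref{sec:allk} extends it to every length.
Section~\ref{sec:lower} proves the lower bound and derives
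Theorem~\ref{thm:main}. Section~\ref{sec:related} discusses earlier work.

\section{Background}
\label{sec:background}

\subsection{Splitting Methods and Radix Kernels}

Write $T_m(B)=I+B+\cdots+B^{m-1}$. Splitting methods iterate the identity
$S_{mn}(X)=S_n(X)\,T_m(X^n)$, which gives
\begin{equation}
\label{eq:split}
  S_{m^b}(X)=\prod_{i=0}^{b-1}T_m\bigl(X^{m^i}\bigr).
\end{equation}
A radix-$m$ update evaluates the kernel $T_m$, multiplies it into the running
sum, and forms the next power. If the kernel costs $\mu_m$ products, the
coefficient is $(\mu_m+2)/\log_2m$. Supplying one of the powers $X^{m^i}$ in
advance saves one product. Used in this way, $o(\log k)$ stored powers leave
the coefficient unchanged.

\subsection{Cost Model}

We identify a function of $A$ with a series in one variable $z$. Let
$\K=\bigcup_{e\ge1}\C((z^{1/e}))$ be the field of Puiseux series. It is
algebraically closed, and it contains all polynomials, rational functions and
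formal power series. The least exponent in $f\in\K$ is $\ord f$, and
$f=O(z^k)$ means $\ord f\ge k$.

\begin{definition}[Scheme]
A scheme with \emph{store} $g=(g_1,\dots,g_s)\in\K^s$ starts from
$1,z,g_1,\dots,g_s$ and computes $p_1,\dots,p_N$. Each step is either
\begin{itemize}
  \item a \emph{product} $p_i=\ell_i\ell_i'$, or
  \item a \emph{powering} $p_i=\ell_i^{a_i}$ with an integer $a_i\ge1$.
\end{itemize}
Here $\ell_i$ and $\ell_i'$ are complex linear combinations of the starting
values and $p_1,\dots,p_{i-1}$. The output $f$ is a linear combination of all
the values. The \emph{shape} of the scheme consists of the step types and the
exponents $a_i$.
\end{definition}

The store is chosen before the weight. The coefficients of the linear
combinations may depend on the weight in any way. Our algorithms use products
only. Powerings are included to make the lower bound stronger.

\begin{definition}[Accuracy]
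An output $f$ is \emph{$k$-accurate at weight $\gamma$} if
$(1-\gamma z)f=1+O(z^k)$.
\end{definition}

The exact series $S_k(\gamma z)$ is $k$-accurate. For $\gamma=1$, the
$k$-accurate polynomials are the approximate radix-$k$ kernels
of~\cite{sao}. Their spillover is unrestricted, but their first $k$
coefficients are exact.

\paragraph{Elementary lower bound.}
With $L$ products and no powerings, every output is a combination of
monomials of degree at most $2^L$ in $z,g_1,\dots,g_s$. The $k$-accurate
outputs for $k$ distinct weights are linearly independent, so
$k\le(2^L+1)^{s+1}$. This gives only the coefficient $1/(s+1)$, which tends
to zero as the store grows.

\section{Root-Squaring Kernel}
\label{sec:kernel}

Binary splitting pays two products for each factor $I+B^{2^l}$: one to square
and one to concatenate. If the arguments of the $b$ kernels
in~\eqref{eq:split} are known at the outset, the concatenations can be shared.

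\paragraph{Derivation strategy.}
We represent commuting matrices $B_1,\dots,B_b$ by their elementary symmetric
functions. In these coordinates, squaring all $b$ matrices still costs $b$
products. But $\prod_i(I+B_i)$ is now a linear combination of the coordinates
and costs nothing.

\begin{theorem}[Joint kernel]
\label{thm:kernel}
Let $B_1,\dots,B_b$ commute and let $r\ge1$. Then $\prod_{i=1}^bT_{2^r}(B_i)$
can be computed exactly, with rational constants, in
\[
  (b+1)(r-1)+\tfrac12b(b-1)
\]
products.
\end{theorem}

\begin{proof}
Put $F_l(t)=\prod_{i=1}^b(I+tB_i^{2^l})$, a polynomial of degree at most $b$
in the scalar $t$ with $F_l(0)=I$. Multiplying in one factor at a time gives
the coefficients of $F_0$ in $1+2+\cdots+(b-1)$ products.

Since $(I+tB)(I-tB)=I-t^2B^2$, we have
\begin{equation}
\label{eq:graeffe}
  F_{l+1}(-t^2)=F_l(t)\,F_l(-t).
\end{equation}
Taking $t=1,\dots,b$ costs $b$ products. We then know $F_{l+1}$ at the $b+1$
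distinct points $0,-1,-4,\dots,-b^2$, and its coefficients are rational
linear combinations of these values. Thus $F_1,\dots,F_{r-1}$ cost $b(r-1)$
products.

Finally $T_{2^r}(B)=\prod_{l=0}^{r-1}(I+B^{2^l})$, so the desired matrix is
$\prod_{l=0}^{r-1}F_l(1)$. This costs $r-1$ more products.
\end{proof}

\begin{corollary}[Coefficient with $s$ stored powers]
\label{cor:upper}
Let $m=2^r$ and $k=m^{s+1}$, and store $A^m,A^{m^2},\dots,A^{m^s}$. Then for
every $\gamma$, the matrix $S_k(\gamma A)$ can be computed exactly in at most
\[
  \Bigl(1+\frac1{s+1}\Bigr)\log_2k+\tfrac12s(s+1)
\]
products.
\end{corollary}

\begin{proof}
Each $(\gamma A)^{m^i}$ with $0\le i\le s$ is a scalar multiple of $A$ or of a
stored matrix. Apply~\eqref{eq:split} and Theorem~\ref{thm:kernel} with
$b=s+1$.
\end{proof}

\begin{remark}[One stored power]
For $s=1$, put $X=\gamma A$ and start from $U=X+X^m$, $V=X\cdot X^m$ and
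$Y=I+U+V$. Repeat $r-1$ times:
\[
  (U,V)\leftarrow(U^2-2V,\;V^2),\qquad Y\leftarrow Y(I+U+V).
\]
The result is $Y=S_{m^2}(X)$. Each round uses three products and multiplies
the number of terms by four. For $k=2^{24}$ this takes 34 products, against
46 for binary splitting. With two stored powers it takes 31.
\end{remark}

\section{Arbitrary Series Lengths}
\label{sec:allk}

If spillover is accepted, one can round $k$ up to the next length covered by
Corollary~\ref{cor:upper}. For exact evaluation we first build a few widely
spaced lengths. We then combine them by Straus's simultaneous
exponentiation~\cite{straus}.

\begin{theorem}[Every length]
\label{thm:allk}
Let $k,t\ge2$ be integers. With $t(t-1)$ stored powers of $A$, the matrix
$S_k(\gamma A)$ can be computed exactly for every $\gamma$ in
$(1+4/t)\log_2k+O(2^t)$ products. The implied constant is absolute.
\end{theorem}

\begin{proof}
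Put $r=\lceil t^{-2}\log_2(k+1)\rceil$, $m=2^r$ and $M=m^t$, so that $k<M^t$.
Store $A^{m^i}$ for $1\le i\le t(t-1)$. Let $X=\gamma A$, and write $[a]$ for
the pair $(S_a(X),X^a)$, with $[0]=(0,I)$.

For $0\le j\le t-2$, Theorem~\ref{thm:kernel} with $b=t$ gives
$T_M(X^{M^j})=\prod_{i=0}^{t-1}T_m(X^{m^{jt+i}})$. Concatenating these gives
the pairs $[1],[M],\dots,[M^{t-1}]$ in at most $t^2r+t^3$ products.

The identity $S_{a+a'}(X)=S_a(X)+X^aS_{a'}(X)$ gives $[a+a']$ from $[a]$ and
$[a']$ in two products. So the pairs for all subset sums of
$\{1,M,\dots,M^{t-1}\}$ cost at most $2^{t+1}$ products. Writing each
base-$M$ digit of $k$ in binary gives $k=\sum_{l=0}^{rt-1}2^lc_l$, where each
$c_l$ is such a subset sum. Horner's rule reaches $[k]$ with at most $rt$
doublings and $rt$ additions of pairs, which is at most $4rt$ products.

The total is at most $(t^2+4t)r+t^3+2^{t+1}$. Substituting
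$r\le t^{-2}(\log_2k+1)+1$ proves the claim.
\end{proof}

\section{General Lower-Bound Framework}
\label{sec:lower}

We now show that no choice of a small store does substantially better.

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $k\ge2$, a store $g\in\K^s$, and a shape with $L$ products and $q$
powerings. Put $N=L+q$ and $h=s+q$. Suppose that for infinitely many
$\gamma\in\C$, some scheme with this store and shape is $k$-accurate at
weight $\gamma$. Then
\begin{equation}
\label{eq:bound}
  k\le2^{N+1}(2N+2)^h\,h!\,.
\end{equation}
In particular,
\begin{equation}
\label{eq:logbound}
  L\ge\log_2k-1-h\,(2\log_2\log_2k+4).
\end{equation}
\end{theorem}

Neither the degrees of the stored functions nor the exponents of the
powerings appear in the bound.

The proof has three stages. We first replace the stored values by free
parameters, and view the residual $1-(1-\gamma z)f$ as a function of the
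weight. The resulting family of residuals stays away from zero, because
every member equals $1$ at $\gamma=1/z$. Next we show that such a family, if
it has one member of order at least $k$, has many. Finally we find a
low-degree polynomial relation among the derivatives of its members.
Evaluating the relation on a suitable member of high order bounds $k$.

\paragraph{Notation and standard facts.}
Let $V$ be a finite-dimensional complex vector space, and put
$V_\K=V\otimes_\C\K$. A nonzero $e\in V_\K$ has the form
$z^\kappa\bar e+(\text{higher powers of }z)$ with $0\ne\bar e\in V$. We write
$\ord e=\kappa$ and call $\bar e$ the \emph{leading vector}. This applies in
particular to homogeneous polynomials with coefficients in $\K$.

The degree of an affine algebraic set is the sum of the degrees of its
irreducible components. We use two standard facts over algebraically closed
fields.
\begin{enumerate}
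  \item[(F1)] The common zero set of polynomials of degrees at most
  $\delta_1,\dots,\delta_m$, where all $\delta_i\ge1$, has degree at most
  $\prod_i\delta_i$. The closure of its image under a linear map has no
  larger degree. A proper irreducible subvariety of degree at most $\Delta$
  lies in the zero set of a nonzero polynomial of degree at most
  $\Delta$~\cite{heintz}.
  \item[(F2)] If a linear map vanishes at no nonzero point of a Zariski
  closed cone, then its restriction to the cone is finite. It therefore takes
  closed subsets of the cone to closed sets of the same
  dimension~\cite[Chapter~1]{shafarevich}.
\end{enumerate}

\subsection{The Residual Family}
\label{sec:family}

Assume the hypotheses of Theorem~\ref{thm:lower}, and let $\theta$ list the
coefficients of the scheme. Each coefficient of the series
$1-(1-\gamma z)f$ is a polynomial in $(\gamma,\theta)$. Hence the pairs
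$(\gamma,\theta)$ that give a $k$-accurate output form an algebraic set. The
coordinate $\gamma$ takes infinitely many values on this set, so the set
contains an irreducible affine curve $\Gamma$ on which $\gamma$ is
nonconstant.

After removing finitely many points, $\Gamma$ is smooth and $\gamma$ is a
local coordinate everywhere on it. Then $\partial=d/d\gamma$ is a derivation
of the ring $\cO$ of regular functions on $\Gamma$. From now on the
coefficients of the scheme are elements of $\cO$.

Replace the stored values by indeterminates $y_1,\dots,y_s$. Replace each
powering by
\[
  p_i=\lambda_i\ell_i^{a_i}
\]
with a new indeterminate $\lambda_i$. All values now lie in
$\cO[z,y,\lambda]$, and we extend $\partial$ by
$\partial z=\partial y_j=\partial\lambda_i=0$. If the base $\ell_i$ of a
powering is the zero polynomial, delete that step. This only lowers the right
side of~\eqref{eq:bound}. After removing finitely many more points of
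$\Gamma$, every remaining base specializes to a nonzero polynomial in
$(z,y,\lambda)$ at every point of $\Gamma$.

\begin{definition}[Residual family]
Let $E=1-(1-\gamma z)f\in\cO[z,y,\lambda]$, and let $V\subset\cO$ be the
complex span of its coefficients. The \emph{residual family} $W$ is the
Zariski closure in $V_\K$ of the set of values of $E$ at points
$(y,\lambda)\in\K^h$.
\end{definition}

Thus $W$ is an irreducible variety over $\K$. Its dimension, which we denote
by $d$, is at most $h$.

\begin{lemma}[The pole]
\label{lem:pole}
The family $W$ contains a point of order at least $k$. There is a
$\K$-linear form $\varphi$ on $V_\K$ that equals $1$ on all of $W$.
\end{lemma}

\begin{proof}
Take $y=g$ and all $\lambda_i=1$. The coefficients of the powers of $z$ below
$z^k$ in $E$ then vanish at every point of $\Gamma$, so they are zero in
$\cO$. This proves the first claim.

The function field of $\Gamma$ is a finite extension of $\C(\gamma)$, and
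$\K$ is algebraically closed. So the embedding $\C(\gamma)\to\K$ with
$\gamma\mapsto1/z$ extends to that field. It induces a $\K$-algebra
homomorphism $\varphi:\cO\otimes_\C\K\to\K$ with $\varphi(1-\gamma z)=0$.
Every value of $f$ lies in $\cO\otimes_\C\K$, so $\varphi$ sends every value
of $E$ to $1$. The equation $\varphi=1$ persists on the closure $W$.
\end{proof}

This is the step that fails if division is allowed.

\subsection{Leading Vectors}

\begin{lemma}[Many residuals of high order]
\label{lem:many}
Let $\Lambda\subset V$ consist of all complex multiples of leading vectors of
points $e\in W$ with $\ord e\ge k$. The Zariski closure of $\Lambda$ has
dimension at least $d+1$.
\end{lemma}

\begin{proof}
\emph{Reduction to a hypersurface.}
Let $C$ be the Zariski closure of $\K\cdot W$. By Lemma~\ref{lem:pole}, it is
a cone of dimension $d+1$. Let $I$ be its homogeneous ideal. Let $\bar I$ be
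the ideal over $\C$ generated by the leading vectors of the nonzero
homogeneous elements of $I$.

Each graded piece $I_m$ has a $\K$-basis whose leading vectors are linearly
independent. To find one, run Gaussian elimination and pivot in each row on
an entry of least order. Hence $\dim_\C\bar I_m\ge\dim_\K I_m$ for every $m$.
Comparing Hilbert functions shows that the zero set $\bar C\subset V$ of
$\bar I$ is a cone of dimension at most $d+1$. It contains $\bar e$ for every
nonzero $e\in C$, because $F(e)=0$ implies $\bar F(\bar e)=0$ when $F$ is
homogeneous.

Choose a complex linear map $\pi:V\to\C^{d+1}$ that vanishes at no nonzero
point of $\bar C$. Then for every nonzero $e\in C$,
\begin{equation}
\label{eq:pi}
  \ord\pi(e)=\ord e,\qquad\overline{\pi(e)}=\pi(\bar e).
\end{equation}
By (F2), $\pi(W)$ is a closed irreducible hypersurface in $\K^{d+1}$. It
misses the origin, since $0\notin W$. So it is the zero set of a polynomial
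\[
  H=1+H_1+H_2+\cdots,
\]
where $H_j$ is homogeneous of degree $j$ with coefficients in $\K$.

\emph{Points of largest order.}
Put $\kappa=\max\{-\ord(H_j)/j: H_j\ne0\}$. If $H(u)=0$, then
$\ord H_j(u)\le0$ for some $j\ge1$, and so $\ord u\le\kappa$. By
Lemma~\ref{lem:pole} and~\eqref{eq:pi}, this gives $k\le\kappa$.

Let $j$ attain the maximum, and take any $c\in\C^{d+1}$ with
$\bar H_j(c)\ne0$. Factor
\[
  H(z^\kappa\tau c)=\prod_i(1-\rho_i\tau),\qquad\rho_i\in\K .
\]
The coefficient of $\tau^j$ on the left has order $0$, so some $\rho_i$ has
order at most $0$. Then $z^\kappa\rho_i^{-1}c$ is a zero of $H$ of order at
least $\kappa$, and it equals $\pi(e)$ for some $e\in W$. By~\eqref{eq:pi},
$\ord e\ge k$ and $\pi(\bar e)$ is a nonzero multiple of $c$.

Thus $\pi(\Lambda)$ contains the dense set $\{c:\bar H_j(c)\ne0\}$, which
proves the lemma.
\end{proof}

For a point $P\in\Gamma$, define the linear map
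\[
  J_P:V\to\C^{d+1},\qquad
  J_P(v)=\bigl(v(P),\,\partial v(P),\,\dots,\,\partial^dv(P)\bigr).
\]
We use the same symbol for its $\K$-linear extension.

\begin{lemma}[Derivatives separate leading vectors]
\label{lem:jets}
There is a point $P\in\Gamma$ such that $J_P(\Lambda)$ is Zariski dense in
$\C^{d+1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:many}, the closure of $\Lambda$ has an irreducible
component $Z$ of dimension at least $d+1$. Take linearly independent tangent
vectors $v_0,\dots,v_d\in V$ at a smooth point of $Z$. They are linearly
independent functions on the irreducible curve $\Gamma$, so their Wronskian
$\det(\partial^iv_j)$ is not identically zero. Choose $P$ where it does not
vanish. Then the differential of $J_P|_Z$ at the smooth point is surjective,
so $J_P(Z)$ is dense. Since $Z$ lies in the closure of $\Lambda$, the set
$J_P(\Lambda)$ is dense too.
\end{proof}

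\subsection{A Low-Degree Relation}

The derivatives of $E$ can have enormous degree in the inputs. However, they
have small degree in the \emph{intermediate values} of the scheme. This lets
us pay the factor $2^N$ once, rather than once per derivative.

\begin{lemma}[Relation among derivatives]
\label{lem:relation}
For every $P\in\Gamma$ there is a nonzero $Q\in\C[z,Y_0,\dots,Y_d]$ of degree
at most
\[
  \Delta=2^N\prod_{j=0}^d(2+2Nj)
\]
such that $Q(z,J_P(e))=0$ for all $e\in W$.
\end{lemma}

\begin{proof}
\emph{A relation exists.}
Let $E_j\in\C[z,y,\lambda]$ be the specialization of $\partial^jE$ at $P$.
The values of $(E_0,\dots,E_d)$ on $\K^h$ lie in $J_P(W)$, whose closure has
dimension at most $d$. So $E_0,\dots,E_d$ are algebraically dependent over
$\K$. Dependence in a given degree is a homogeneous linear system with
coefficients in $\C(z)$, so they are dependent over $\C(z)$ as well. Hence
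the closure $X$ of the image of
\[
  (z,E_0,\dots,E_d):\C^{1+h}\to\C^{d+2}
\]
is a proper irreducible subvariety.

\emph{Derivatives in terms of intermediate values.}
Now treat $p_1,\dots,p_N$ as indeterminates, and add an indeterminate $r_i$
for each powering. In the ring $\cO[z,y,p,r]$, the combinations
$\ell_i,\ell_i'$ and the output have degree at most $1$. The residual is
represented by a polynomial $\hat E$ of degree at most $2$. Extend $\partial$
from $\cO$ to a derivation $D$ of this ring by $Dz=Dy_j=0$ and, in the order
of the steps,
\[
\begin{aligned}
  Dp_i&=\ell_i\,D\ell_i'+\ell_i'\,D\ell_i
    &&\text{for a product},\\
  Dp_i&=a_i\,p_ir_i\,D\ell_i,\qquad Dr_i=-r_i^2\,D\ell_i
    &&\text{for a powering}.
\end{aligned}
\]
By induction, $\deg D\ell_i$ and $\deg D\ell_i'$ are at most $2i-1$, and
$\deg Dp_i$ and $\deg Dr_i$ are at most $2i+1$. So $D$ raises degrees by at
most $2N$, and
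\[
  \deg D^j\hat E\le2+2Nj.
\]
Substituting the true values for the $p_i$, and $1/\ell_i$ for the $r_i$,
turns $D$ into $\partial$. It therefore turns $D^j\hat E$ into $\partial^jE$.

\emph{The degree of $X$.}
Specialize all coefficients at $P$, and consider these equations in the
complex unknowns $(z,y,p,r,Y)$:
\[
\begin{aligned}
  p_i&=\ell_i\ell_i'&&\text{for each product},\\
  r_i\ell_i&=1&&\text{for each powering},\\
  Y_j&=D^j\hat E&&\text{for }0\le j\le d.
\end{aligned}
\]
By (F1), the solution set has degree at most $\Delta$. Its points correspond
exactly to the points $(z,y,\lambda)$ at which no base of a powering
vanishes: from a solution one recovers $\lambda_i=p_ir_i^{a_i}$. These points
form a nonempty open subset of $\C^{1+h}$, by our choice of $\Gamma$. So the
projection of the solution set to the coordinates $(z,Y)$ has closure $X$.

By (F1) again, a nonzero $Q$ of degree at most $\Delta$ vanishes on $X$. Then
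$Q(z,E_0,\dots,E_d)$ is the zero polynomial. Hence $Q(z,J_P(e))=0$ for every
value $e$ of $E$ over $\K$, and so for every $e$ in the closure $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $P$ from Lemma~\ref{lem:jets} and $Q$ from Lemma~\ref{lem:relation}. Let
$Q_b$ be the nonzero homogeneous part of $Q$ of lowest degree $b$ in the
variables $Y$. Write
\[
  Q_b(z,Y)=z^aQ_*(Y)+(\text{higher powers of }z),\qquad
  Q_*\ne0,\quad a\le\Delta.
\]
The polynomial $Q_*$ is homogeneous and $J_P(\Lambda)$ is dense. So there is
a point $e\in W$ with $\nu=\ord e\ge k$ and $Q_*(J_P(\bar e))\ne0$.

For this point, $Q_b(z,J_P(e))$ has order exactly $a+b\nu$. Each remaining
term of $Q(z,J_P(e))$ has order at least $(b+1)\nu$. The sum is zero, so
$a\ge\nu$. Therefore
\[
  k\le\nu\le a\le\Delta\le2^{N+1}(2N+2)^d\,d!\,,
\]
and~\eqref{eq:bound} follows because $d\le h$.

For~\eqref{eq:logbound}, put $n=\log_2k\ge1$. The claim is trivial if $L>n$
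or $h>n$. Otherwise $2N+2\le6n$, $h!\le n^h$ and $q\le h$. Taking logarithms
in~\eqref{eq:bound} gives $n\le L+1+h(1+\log_26+2\log_2n)$, which suffices.
\end{proof}

\begin{remark}[Unrestricted preprocessing]
For exact evaluation, nothing is lost by requiring the store to lie in $\K$.
Suppose a family of schemes evaluates $S_k(\gamma x)$ for every scalar
$x\in\C$, using stored values that depend on $x$ in an arbitrary way. The
points $(x,y)$ at which all these schemes are correct form an algebraic set
that projects onto $\C$. This set has a $\K$-point with $x=z$, and that point
is a store in our sense.
\end{remark}

\subsection{Cost Analysis}

Without powerings there is one shape for each $L$. So for any store of size
$s$, all but finitely many weights require at least
$\log_2k-1-s(2\log_2\log_2k+4)$ products. Some exceptions are unavoidable,
since $S_k(\gamma_0A)$ itself can be stored.

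\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $s=o(\log k/\log\log k)$, the bound just stated is $(1-o(1))\log_2k$. It
holds for every store and every $k$-accurate output. For the upper bound,
apply Theorem~\ref{thm:allk} with
$t=\lfloor\min(\sqrt s,\tfrac12\log_2\log_2k)\rfloor$. Then $t\to\infty$,
$t(t-1)\le s$ and $2^t=o(\log k)$.
\end{proof}

The conclusion is the same if every product is charged, including those that
build the store, and if the store may change over time.

\begin{corollary}[Weights arriving one at a time]
\label{cor:online}
Let $k$ and $s$ be as in Theorem~\ref{thm:main}. Consider deterministic
algorithms that use products and linear combinations, return a $k$-accurate
output for each weight before seeing the next, and retain at most $s$
matrices besides $A$ between weights. As the number of weights tends to
infinity, the optimal worst-case number of products per weight is
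$(1+o(1))\log_2k$.
\end{corollary}

\begin{proof}
The store in Theorem~\ref{thm:allk} is built once, so its cost vanishes in
the average. Conversely, the matrices retained before each request form a
store. Choose the next weight outside the finite exceptional set of that
store.
\end{proof}

\begin{table}[t]
\centering
\caption{Products per weight, as a multiple of $\log_2k$. The one-time cost
of the stored powers, which is below $\log_2k$ products, is not included.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lccl@{}}
\toprule
Method & Stored matrices & Coefficient & Output\\
\midrule
Binary splitting~\cite{lei} & 0 & $2.00$ & exact\\
Dimitrov--Coelho~\cite{dc} & 0 & $1.70$ & exact\\
Radix 9~\cite{sao} & 0 & $1.58$ & exact\\
Radix 15~\cite{sao} & 0 & $1.54$ & numerical, spillover\\
\midrule
Corollary~\ref{cor:upper} & 1 & $1.50$ & exact\\
Corollary~\ref{cor:upper} & 3 & $1.25$ & exact\\
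Corollary~\ref{cor:upper} & fixed $s$ & $1+1/(s+1)$ & exact\\
\midrule
Any scheme (Theorem~\ref{thm:lower}) & $o(\log k/\log\log k)$ & $\ge1$
  & any spillover\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} collects the coefficients. The upper limit on $s$ in
Theorem~\ref{thm:main} is best possible up to the factor $\log\log k$. For
$k=3^b$, store $A^{3^i}$ and $A^{2\cdot3^i}$ for $0\le i<b$. Each factor
in~\eqref{eq:split} is then a linear combination. So $2\log_3k$ stored
matrices bring the coefficient down to $1/\log_23\approx0.63$.

\subsection{Special Cases}

\paragraph{A single series with nothing stored.}
Repeated squaring doubles the degree with every product. One might therefore
try to approach coefficient $1$ with long runs of squarings and a few
corrections, as in scaling and squaring for the exponential.
Theorem~\ref{thm:lower} rules this out.

A \emph{squaring run} of length $\rho$ is a sequence of products
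$X^2,X^4,\dots,X^{2^\rho}$, where $X$ is any linear combination of earlier
values and each term but the last is used only by the next squaring.

\begin{corollary}[Squaring runs]
\label{cor:runs}
Suppose a scheme with products only and no store outputs $S_k(z)$, or any
approximate radix-$k$ kernel. If it contains $q$ disjoint squaring runs of
total length $R$, then it has at least
\[
  R+\log_2k-1-q\,(2\log_2\log_2k+4)
\]
products.
\end{corollary}

\begin{proof}
Replace each run by one powering. Substituting $\gamma z$ for $z$ gives a
$k$-accurate scheme of the same shape for every weight. Now
apply~\eqref{eq:logbound} with $s=0$.
\end{proof}

Thus a scheme that spends $(1-o(1))\log_2k$ products in
$o(\log k/\log\log k)$ runs has coefficient at least $2$. This is sharp: in
Corollary~\ref{cor:upper}, let $s$ grow slowly and compute the store by $s$
runs. In the other direction, a scheme with at most $(1+\varepsilon)\log_2k$
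products spends at most $2\varepsilon\log_2k+2$ of them in disjoint runs of
length at least $4\log_2\log_2k+8$.

\paragraph{Inverse roots and logarithms.}
The bound extends to the series for inverse roots and for the logarithm.

\begin{corollary}
\label{cor:other}
Let $\psi(z)$ be $-\log(1-z)$, or $(1-z)^{-1/p}$ for an integer $p\ge1$. In
Theorem~\ref{thm:lower}, replace $k$-accuracy by the condition
$f=\psi(\gamma z)+O(z^k)$. Then~\eqref{eq:logbound} holds with $h+1$ in place
of $h$.
\end{corollary}

\begin{proof}
For the inverse root, append the powering $f^p$. For the logarithm, construct
$\Gamma$ from the new condition and use the residual
$E=z-(1-\gamma z)\,\partial f$. Differentiating along $\Gamma$ shows that
$E=O(z^k)$ when $y=g$ and all $\lambda_i=1$. Lemma~\ref{lem:pole} holds with
$z^{-1}\varphi$ in place of $\varphi$. In Lemma~\ref{lem:relation} we now
have $\deg D^j\hat E\le2+2N(j+1)$. The rest of the proof is unchanged and
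gives $k\le2^N(2N+2)^{h+1}(h+1)!$.
\end{proof}

\section{Related Work}
\label{sec:related}

Lei and Nakamura~\cite{lei} conjectured that binary splitting is optimal.
Dimitrov and Donevsky~\cite{dd} disproved this, and the later improvements
came from better kernels~\cite{gustafsson,dc,sao}. Our notion of accuracy
with spillover is Sao's. Corollary~\ref{cor:runs} shows that the coefficient
$2$ is nonetheless optimal among schemes that obtain their degree from a few
long squaring runs. Reusing stored powers goes back at least to Paterson and
Stockmeyer~\cite{ps}, whose method stores about $\sqrt k$ of them and handles
any polynomial of degree $k$.

Identity~\eqref{eq:graeffe} is the classical Dandelin--Graeffe root-squaring
step. Sch\"onhage~\cite{schoenhage} used it for reciprocals of power series,
and Bostan and Mori~\cite{bm} used it for linear recurrences. Here it is
applied to a polynomial whose roots correspond to the blocks of one Neumann
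series.

Lower bounds from B\'ezout's inequality originate with
Strassen~\cite{strassen}. Baur and Strassen~\cite{bs} combined them with
derivatives, and Heintz and Sieveking~\cite{hs} applied them to the variety
of coefficients of a scheme. Our proof also draws on multiplicity estimates
in the tradition of Nesterenko and Gabrielov, which bound an order of
vanishing by differentiating repeatedly and counting degrees; see
Binyamini~\cite{binyamini}. Those estimates concern solutions of a given
differential system, whereas our stored functions are arbitrary. This is why
we differentiate with respect to the weight. Fuchs, Mantova and
Zannier~\cite{fmz} study a related contrast for sparse polynomials, in which
$S_k$ is the standard example that is simple only as a quotient. We know of
no earlier lower bound for the geometric series that has a sharp coefficient
and allows arbitrary stored functions.

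\section{Conclusion}

For division-free evaluation of weighted Neumann series over $\C$, we have
shown the following.
\begin{enumerate}
  \item With $s$ stored powers, an exact rational kernel has coefficient
  $1+1/(s+1)$ when $k$ is a power of $2^{s+1}$.
  \item If $s\to\infty$ and $s=o(\log k/\log\log k)$, the optimal coefficient
  is exactly $1$. Other stored functions and spillover cannot improve it.
  \item For a single series, $o(\log k/\log\log k)$ squaring runs must be
  paid for in addition to $(1-o(1))\log_2k$ other products.
\end{enumerate}

Three questions are left open.
\begin{enumerate}
  \item \emph{No store}: Is the optimal coefficient for one exact evaluation
  greater than $1$? Our kernel does not improve on radix 9 when its stored
  powers are used only once.
  \item \emph{Larger stores}: Does the coefficient remain $1$ for all
  unbounded $s=o(\log k)$?
  \item \emph{Floating point}: All results here concern exact arithmetic. The
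  lower bound does not cover kernels whose first $k$ coefficients are only
  approximately correct, and we have not studied the numerical stability of
  the root-squaring kernel.
\end{enumerate}

\end{document}
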